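# A Tight Size–Bias Tradeoff for One-Sample Generalized EigenGames

Claude

*Autonomous unpublished manuscript*

## Abstract

The γ-EigenGame of Gemp, Chen and McWilliams solves the symmetric generalized eigenvalue problem (SGEP) in dimension $d$ with a hierarchy of players, $O(d)$ variables per eigenvector, and no bias. Its updates need two independent minibatches. We determine what is lost with one. We allow any number of players, arbitrary auxiliary variables, and arbitrary smooth utilities with nondegenerate optima. In this class, bias of order $q$ around a given distribution takes $\Theta(d\min\{d,\log q\})$ variables, already for the top eigenvector. Unrolling Dinkelbach's iteration is therefore optimal up to a constant factor until the matrices themselves can be stored, and no hierarchy of size $o(d^2)$ is unbiased, however deep. The same holds for canonical correlation analysis. In contrast, passing one scalar per eigenvector back up the hierarchy gives an exact one-sample game of size $O(dk)$ for the top $k$ eigenvectors.

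## 1 Introduction

We study the problem
$$Av=\lambda Bv,$$
where the symmetric matrices $A$ and $B\succ0$ are expectations over a data distribution. Gemp, Chen and McWilliams (2023) present its top-$k$ solution as a Nash equilibrium. Their stochastic algorithm, γ-EigenGame, has three attractive features.

**Hierarchy.** Each player reads only the players before it and, given exact parents, ascends a utility. Their correctness arguments are inductions along this order.

**Linear size.** The state consists of $k$ unit vectors $\hat v_i$ and $k$ auxiliary vectors that track $B\hat v_i$.

**No bias.** The equilibrium of the mean update is the exact solution, for every distribution.

The updates contain products such as $(\hat v^\top B\hat v)A\hat v$, whose two factors must be estimated independently. Principal component analysis (PCA) has no such requirement. The distinction matters when a minibatch is a window of a time series or a trajectory. Suppose the mean of an update depends only on the common law of the samples in its batch, whatever their dependence. Feeding it copies of a single sample shows that it has the same mean as a one-sample update.

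Could more players or better auxiliary variables remove the second minibatch? A hierarchy is a strong model. A single player with about $d$ variables can solve a linear system or a PCA problem exactly, and its problem can depend on all earlier answers. We show that the answer is no, and we find how closely such hierarchies can approach the solution. Our contributions are:

- A lower bound of $\Omega(d\min\{d,\log q\})$ on the size of any one-sample hierarchy with bias of order $q$. This is $\Omega(d^2)$ for unbiased hierarchies of any depth.
- A construction that matches this bound for all $d$ and $q$.
- An exact one-sample game of size $k(2d+1)$, which violates the hierarchy only through $k$ scalars.

| Scheme | Hierarchical | Independent samples | Size | Bias |
|---|---|---|---|---|
| γ-EigenGame | yes | 2 | $O(dk)$ | none |
| Theorem 3 | no | 1 | $O(dk)$ | none |
| Best possible, $k=1$ | yes | 1 | $\Theta(d\min\{d,\log q\})$ | order $q$ |
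| Best possible, $k=1$ | yes | 1 | $\Theta(d^2)$ | none |

## 2 One-Sample Hierarchies: Players, Updates, and Bias

It is enough to prove the lower bound on a finite dataset. Each point $z\in\{1,\dots,N\}$ carries symmetric $d\times d$ matrices $(A_z,B_z)$, and a weight vector $p$ gives
$$A(p)=\sum_z p_zA_z,\qquad B(p)=\sum_z p_zB_z.$$
We assume that the pairs $(A_z,B_z)$ span all pairs of symmetric matrices. This holds, for example, for $N\ge d(d+1)$ generic pairs $(x_zx_z^\top,y_zy_z^\top)$.

Fix any distribution $p^0$ of full support for which $B(p^0)\succ0$ and the top generalized eigenvalue is simple. Near $p^0$ the top eigenpair $(v(p),\lambda(p))$ is a smooth function of $p$. Smooth means $C^\infty$ throughout.

**Definition 1 (One-Sample Hierarchy).** Players $t=1,\dots,n$ choose strategies $\theta_t\in\mathbb R^{m_t}$. The *size* is $m=\sum_t m_t$. Player $t$ has a smooth update $\omega_t(\theta_1,\dots,\theta_t;z)\in\mathbb R^{m_t}$. Let $\Omega_t$ be the $m_t\times N$ matrix with these columns, so that the mean update is $\Omega_tp$.

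For $t=1,\dots,n$ in turn, we require a strategy $\theta_t^0$ and smooth functions $c_t>0$ and $u_t$ such that
$$\Omega_t\big(\theta_{<t}(p),\theta_t\big)\,p=c_t(\theta_t,p)\,\nabla_{\theta_t}u_t(\theta_t,p)\tag{1}$$
near $(\theta^0_t,p^0)$. The utility $u_t(\cdot,p^0)$ must have zero gradient and negative definite Hessian at $\theta_t^0$. We write $\theta_t(p)$ for the nearby local maximizer of $u_t(\cdot,p)$. It is smooth by the implicit function theorem.

Equation (1) says that, given exact parents, the mean update is a steepest ascent direction. This is the property proved for γ-EigenGame in Lemma 2 of Gemp et al. (2023). The utility need not be an expectation, and the factor $c_t$ permits their device of clearing denominators.

Strategies on a manifold are handled in a chart. A data-independent metric or invertible preconditioner can be absorbed into $\omega_t$. Every pipeline of smooth, nondegenerate risk minimizations is a special case.

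**Definition 2 (Order).** A hierarchy has *order $q$* at $p^0$ if some smooth decoder $\psi$ satisfies
$$\psi(\theta(p))=v(p)+O(\|p-p^0\|^q).$$
It is *unbiased* if $\psi(\theta(p))=v(p)$ near $p^0$. We then write $q=\infty$.

The hierarchy may be designed with full knowledge of the dataset and of $p^0$. The order measures how quickly its bias vanishes as the true distribution approaches this warm start.

**Theorem 1 (Lower Bound).** *Let $d\ge5$ and $r=\lfloor d/5\rfloor$. Every one-sample hierarchy of order $q$ at $p^0$ has size*
$$m\ \ge\ \min\Big\{\frac{r(r+1)}2-d,\ \ \frac r4\log_9\frac q{18}\Big\}.$$
*In particular, an unbiased hierarchy has size at least $d^2/50-O(d)$.*

The proof is in Appendices A–D. Its idea is as follows. Mean updates are linear in $p$, so the distributions that give the first $t$ players the same strategies form, locally, a flat set. We measure the order to which $v$ is constant along these flats. A block of small players with $O(d)$ variables in total raises this order only by an additive constant.

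A large player can do more, and in PCA it finishes the problem. For the SGEP, we take two Lie brackets of directions in which the player can move. They show that a player who gains more than a constant factor per $O(d)$ variables forces the hierarchy to respond to $\Omega(d^2)$ independent changes of $B$.

The bound transfers to canonical correlation analysis (CCA).

**Corollary 1 (CCA).** *Take a dataset of pairs $(x,y)\in\mathbb R^d\times\mathbb R^d$ and a distribution $p^0$ of full support, both invariant under swapping $x$ and $y$. Suppose the pairs*
$$A_z=\tfrac12(xy^\top+yx^\top),\qquad B_z=\tfrac12(xx^\top+yy^\top)$$
*satisfy the assumptions above, and that $\lambda_1>|\lambda_j|$ for all $j>1$ at $p^0$. Then Theorem 1 holds for hierarchies that output the top canonical directions.*

*Proof.* Restrict to swap-invariant distributions. Both views then have second-moment matrix $B(p)$, and their cross-moment matrix is $A(p)$. The top canonical pair is therefore $(v(p),v(p))$. Merge each point with its swap and average their updates. This gives a hierarchy for the SGEP with the same size and order. ∎

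## 3 Constructions: A Matching Hierarchy and a Game with Feedback

Dinkelbach (1967) maximizes a ratio by alternating two steps: maximize a shifted difference, then update the shift. Assigning each step to a new player gives a hierarchy.

**Proposition 1 (Unrolled Hierarchy).** *For every $T\ge1$ there is a one-sample hierarchy of size $dT$ and order $2^{T-1}$.*

*Proof.* Put $\ell_0=\lambda(p^0)$. For $t=1,\dots,T$, one player chooses a unit vector $\hat v_t$ and the next chooses $\ell_t\in\mathbb R$. Their utilities are
$$\hat v_t^\top(A-\ell_{t-1}B)\hat v_t\qquad\text{and}\qquad 2\ell_t\,\hat v_t^\top A\hat v_t-\ell_t^2\,\hat v_t^\top B\hat v_t .$$
Both are linear in $(A,B)$, so their gradients are one-sample updates.

At $p^0$ the optima are $\hat v_t=v$ and $\ell_t=\lambda$. They are nondegenerate because $B\succ0$ and because $A-\lambda B\preceq0$ has a one-dimensional kernel.

The vector $\hat v_t$ is a smooth function of $(p,\ell_{t-1})$ that equals $v(p)$ when $\ell_{t-1}=\lambda(p)$. Hence $\|\hat v_t-v\|=O(|\ell_{t-1}-\lambda|)$. The number $\ell_t$ is the generalized Rayleigh quotient of $\hat v_t$, so $|\ell_t-\lambda|=O(\|\hat v_t-v\|^2)$. Since $|\ell_0-\lambda|=O(\|p-p^0\|)$, the claim follows by induction. ∎

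**Theorem 2 (Tight Tradeoff).** *For $d\ge2$ and $2\le q\le\infty$, the least size of a one-sample hierarchy of order $q$ is $\Theta(d\min\{d,\log q\})$, with absolute constants.*

*Proof.* Proposition 1 gives size $d(\lceil\log_2q\rceil+1)$. A single player that estimates $(A,B)$ by least squares has size $d(d+1)$ and is unbiased.

Theorem 1 gives the lower bound once $d$ and $q$ both exceed an absolute constant. In the other cases it suffices to show $m\ge d-1$. This holds because $\psi\circ\theta$ and $v$ have the same derivative at $p^0$, and that derivative has rank $d-1$. ∎

Closing Dinkelbach's loop avoids the lower bound. For $i=1,\dots,k$, player $i$ chooses a unit vector $\hat v_i$, and player $i'$ chooses $(\ell_i,a_i,w_i)\in\mathbb R\times\mathbb R\times\mathbb R^d$. With $\tilde A_i=A-\sum_{j<i}a_jw_jw_j^\top$, their utilities are
$$u_i=\hat v_i^\top(\tilde A_i-\ell_iB)\hat v_i,$$
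$$u_{i'}=2\ell_i\hat v_i^\top\tilde A_i\hat v_i+2a_i\hat v_i^\top A\hat v_i+2w_i^\top B\hat v_i-a_i^2-(\ell_i^2+\|w_i\|^2)\,\hat v_i^\top B\hat v_i .$$
All utilities are affine in $(A,B)$, so one sample gives unbiased gradients. The size is $k(2d+1)$. In the order $1,1',2,2',\dots$, the only backward dependence is that player $i$ reads $\ell_i$.

**Theorem 3 (Nash Property).** *Suppose the top $k$ generalized eigenvalues are positive and simple. Then this game has a unique pure Nash equilibrium up to signs, and in it $\hat v_i$ is the $i$th generalized eigenvector.*

*Proof.* The utility of player $i'$ is strictly concave. Its best response is
$$\ell_i=\frac{\hat v_i^\top\tilde A_i\hat v_i}{\hat v_i^\top B\hat v_i},\qquad a_i=\hat v_i^\top A\hat v_i,\qquad w_i=\frac{B\hat v_i}{\hat v_i^\top B\hat v_i}.$$
Suppose the earlier pairs of players are exact. By $B$-orthogonality, $(\tilde A_i,B)$ has the eigenvectors of $(A,B)$, with the first $i-1$ eigenvalues replaced by zero. Its top eigenvalue is thus $\lambda_i$, and it is simple.

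At equilibrium the formula for $\ell_i$ gives $u_i=0$. Hence $\hat v_i$ is a best response exactly when $\tilde A_i\preceq\ell_iB$. This holds exactly when $\hat v_i$ is a top eigenvector of $(\tilde A_i,B)$. Induction on $i$ proves existence and uniqueness. ∎

At equilibrium the penalty coefficients are those of Gemp et al. (2023). Theorem 3 describes the equilibrium only. We make no claim about the convergence of gradient play in this game.

## 4 Related Work

Several stochastic SGEP methods besides γ-EigenGame multiply independent estimates. They include the scaled gradients of Li and Jordan (2021), the δ-EigenGame of Chapman et al. (2022), and the Eckart–Young loss of Chapman et al. (2024). Gen-Oja (Bhatia et al., 2018) finds the top eigenvector with two coupled iterates that read each other. Theorem 1 explains why no unbiased one-sample hierarchy of linear size appears among these methods.

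The closest lower bounds come from property elicitation. Lambert et al. (2008) and Frongillo and Kash (2021) ask how many variables a loss needs in order to determine a statistic. Eliciting a statistic in stages goes back to Emmer et al. (2015). Casalaina-Martin et al. (2017) show that a second independent observation can greatly reduce the dimension, for example for the 2-norm of a distribution.

The basic tool in that literature is the flatness of level sets. By itself it cannot prove a bound above $d$ here, because $(A(p)-\lambda B(p))v=0$ is a system of only $d$ linear conditions on $p$. We also use symmetry of the Hessian, an idea due to Osband (1985) and developed by Fissler and Ziegel (2016). Our use of brackets is modeled on the Frobenius integrability condition. We know of no published bound for the SGEP that covers arbitrarily many stages or finite orders of accuracy.

Simchowitz et al. (2018) and Braverman et al. (2020) prove eigenvector lower bounds for matrix-vector queries. These do not apply when one step can solve PCA exactly. Comparing the order of accuracy with the amount of information used follows the tradition of Kung and Traub (1974).

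## 5 Conclusion

Among smooth nondegenerate schemes, γ-EigenGame cannot give up its second minibatch and keep its hierarchy, linear size and exact equilibrium. With one sample, each further $O(d)$ variables multiply the order of the bias by at most a constant, and Dinkelbach's iteration achieves this.

The result is local. It bounds the order of the bias and not its magnitude at a fixed distance from $p^0$. The sharp constants remain open, including the best base in the bound $q\le 2^{O(m/d)}$ for subquadratic hierarchies.

## Appendix A. Preliminaries: Orders of Vanishing

Rescaling $p$ changes neither the eigenpair nor the equilibrium. We therefore let $p$ range over a neighborhood of $p^0$ in $\mathbb R^N$, extending (1) by homogeneity.

We replace each smooth function of $p$ by its Taylor series at $p^0$, and work in the fraction field $\mathbb K$ of $\mathbb R[[p-p^0]]$. Let $\operatorname{ord}f$ be the lowest degree in a series $f$. Put $\operatorname{ord}(f/g)=\operatorname{ord}f-\operatorname{ord}g$ and $\operatorname{ord}0=\infty$. The order of a vector is the least order of its entries.

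Elements of order at least zero are called *integral*. They form a discrete valuation ring $\mathcal R$. We fix $\varepsilon=p_1-p_1^0$, which has order one, and set $\varepsilon^\infty=0$.

A vector $\xi\in\mathbb K^N$ acts entrywise as the derivation $D_\xi=\sum_z\xi_z\,\partial/\partial p_z$. We write $[\xi,\eta]=D_\xi\eta-D_\eta\xi$. Four facts will be used.

**(F1)** $\operatorname{ord}D_\xi f\ge\operatorname{ord}\xi+\operatorname{ord}f-1$. This follows from the quotient rule.

**(F2)** If $Q$ is a smooth symmetric matrix with $Q(p^0)\succ0$, then $\operatorname{ord}(x^\top Qx)=2\operatorname{ord}x$ for every vector $x$ over $\mathbb K$. To see this, clear denominators and let $\bar x\neq 0$ be the lowest-degree part of $x$. The real polynomial $\bar x^\top Q(p^0)\bar x$ is nonzero.

**(F3)** Linear maps between free $\mathcal R$-modules of finite rank have a Smith normal form. If the $g_i$ are part of a basis of $\mathcal R^s$, then $\operatorname{ord}\sum_i x_ig_i=\min_i\operatorname{ord}x_i$.

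**(F4)** The integral vectors of a subspace of $\mathbb K^s$ form a direct summand of $\mathcal R^s$. Modulo $\varepsilon$ they give a subspace of the same dimension over $\mathcal R/\varepsilon\mathcal R$, a field of characteristic zero.

### A.1 Derivatives of the eigenpair

Normalize $v$ by $\langle v(p^0),v\rangle=1$. This does not affect Definition 2. For $\delta\in\mathbb K^N$ define
$$H(\delta)=A(\delta)-\lambda B(\delta),\qquad X(\delta)=H(\delta)v.$$
For $x,y\in\mathbb K^d$, we write $x^\top Hy$ for the covector $\delta\mapsto x^\top H(\delta)y$, and similarly $x^\top By$. Put $X_y=y^\top Hv$.

Differentiating $H(p)v=0$ gives
$$X(\xi)=\Phi(D_\xi\lambda,D_\xi v),\qquad\text{where }\ \Phi(\ell,w)=\ell B(p)v-H(p)w\tag{2}$$
for $w\perp v(p^0)$. The map $\Phi$ is invertible at $p^0$ because the eigenvalue is simple. It is therefore a bijection over $\mathbb K$ that preserves order. Multiplying (2) by $v^\top$ also gives
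$$\operatorname{ord}X_v(\xi)=\operatorname{ord}D_\xi\lambda.\tag{3}$$

### A.2 The progress measure

For a submodule $L\subseteq\mathcal R^N$ and a covector $Z$, let $\operatorname{ord}_LZ=\min_{\delta\in L}\operatorname{ord}Z(\delta)$.

By (F3) there are a basis $g_1,\dots,g_d$ of $\mathcal R^d$ and exponents $0\le\nu_1(L)\le\dots\le\nu_d(L)\le\infty$ such that $X(L)=\bigoplus_i\varepsilon^{\nu_i}\mathcal Rg_i$. The exponents obey a min-max principle.

- **(M1)** $\nu_j(L)\le a$ if and only if $\operatorname{ord}_LX_y\le a+\operatorname{ord}y$ for all $y$ in some subspace of dimension $j$.
- **(M2)** $\nu_j(L)\ge b$ if and only if $\operatorname{ord}_LX_y\ge b+\operatorname{ord}y$ for all $y$ in some subspace of dimension $d-j+1$.

For "only if", take the span of the first $j$, or the last $d-j+1$, vectors of the basis dual to $(g_i)$. For "if", use that two subspaces of these dimensions meet.

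Our progress measure is
$$\nu(L)=\nu_{r+1}(L).$$

## Appendix B. The Geometry of a Hierarchy

From now on $\Omega_t$ is evaluated at the equilibrium $\theta(p)$. Define
$$F_t=\{\xi\in\mathbb K^N:\Omega_1\xi=\dots=\Omega_t\xi=0\},\qquad Q_t=-c_t\nabla^2u_t,\qquad S_t=\Omega_t^\top Q_t^{-1}\Omega_t .$$
The matrix $Q_t$ is smooth, symmetric and positive definite. By (1), it is minus the Jacobian of player $t$'s mean update with respect to $\theta_t$, at equilibrium.

**Lemma 1 (Flatness and Symmetry).** *Let $\xi,\eta\in F_{t-1}$.*

1. *$D_\xi\theta_s=0$ for $s<t$, and $D_\xi\theta_t=Q_t^{-1}\Omega_t\xi$.*
2. *$D_\xi\eta\in F_{t-1}$.*
3. *Let $S=\varepsilon^{-2\sigma}S_t$ for an integer $\sigma$. There is $\chi\in F_{t-1}$ with $\operatorname{ord}\chi\ge\operatorname{ord}\xi+\operatorname{ord}\eta-1$ such that the covectors $D_\xi(S\eta)-D_\eta(S\xi)$ and $S\chi$ agree on $F_{t-1}$.*

*Proof.* **1.** Differentiate $\Omega_sp=0$ along $\xi$, for $s=1,\dots,t$ in turn. The derivatives of the earlier strategies vanish by induction, which leaves $\Omega_s\xi-Q_sD_\xi\theta_s=0$.

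**2.** For $s<t$, part 1 gives $D_\xi\Omega_s=0$. Thus $\Omega_sD_\xi\eta=D_\xi(\Omega_s\eta)=0$.

**3.** Write $\xi'=D_\xi\theta_t$ and $\eta'=D_\eta\theta_t$, so that $S_t\eta=\Omega_t^\top\eta'$. Let $\Omega^j$ be row $j$ of $\Omega_t$, and let $\partial_i$ differentiate in coordinate $i$ of $\theta_t$. Since $D_\xi\eta'-D_\eta\xi'=D_{[\xi,\eta]}\theta_t$,
$$D_\xi(S_t\eta)-D_\eta(S_t\xi)=S_t[\xi,\eta]+\sum_{i,j}\xi'_i\eta'_j(\partial_i\Omega^j-\partial_j\Omega^i).$$
Let $h=\nabla_{\theta_t}\log c_t$. Taking the curl of (1) gives the following identity in $(\theta_t,p)$:
$$(\partial_i\Omega^j-\partial_j\Omega^i)p=h_i\Omega^jp-h_j\Omega^ip.$$
Differentiate it in $p$ with $\theta_t$ fixed, set $\theta_t=\theta_t(p)$, and contract with $\delta\in F_{t-1}$. Derivatives of the parents vanish by part 1. Derivatives of $h$ are multiplied by $\Omega_tp=0$. Therefore
$$(\partial_i\Omega^j-\partial_j\Omega^i)\delta=h_i\Omega^j\delta-h_j\Omega^i\delta.$$
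Including the factor $\varepsilon^{-2\sigma}$, the claim holds with
$$\chi=[\xi,\eta]+\alpha(\xi)\eta-\alpha(\eta)\xi,\qquad \alpha(\xi)=h^\top\xi'-2\sigma\,\frac{D_\xi\varepsilon}{\varepsilon}.$$
The bound on $\operatorname{ord}\chi$ follows from (F1). ∎

A player may respond to different directions at very different orders. We therefore reveal its information one order at a time. For $\sigma\in\{0,1,\dots,\infty\}$, define the *level*
$$L_{t,\sigma}=\{\xi\in F_{t-1}\cap\mathcal R^N:\ \operatorname{ord}\Omega_t\xi\ge\sigma\}.$$
We have $L_{t,\infty}=L_{t+1,0}$. The levels form a decreasing chain from $\mathcal R^N$ to $L_{\rm end}=F_n\cap\mathcal R^N$.

**Lemma 2 (Differentiation Costs One Order).** *For every level $L$, every $\xi\in L$ and every covector $Z$,*
$$\operatorname{ord}_LD_\xi Z\ge\operatorname{ord}_LZ-1.$$

*Proof.* Let $L=L_{t,\sigma}$ and $\delta\in L$. By Lemma 1 and the chain rule, $D_\xi\Omega_t$ has order at least $\sigma$. Hence
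$$\Omega_tD_\xi\delta=D_\xi(\Omega_t\delta)-(D_\xi\Omega_t)\delta$$
has order at least $\sigma-1$. With Lemma 1(2) and (F1), this gives $\varepsilon D_\xi\delta\in L$. Now use $(D_\xi Z)(\delta)=D_\xi(Z(\delta))-Z(D_\xi\delta)$. ∎

For the rest of the paper we assume
$$m+d<r(r+1)/2,\tag{4}$$
since otherwise Theorem 1 already holds.

**Lemma 3 (Invisible Perturbations).** *Let $Y,W\subseteq\mathbb K^d$ be subspaces of dimension at least $r$. Choose one of the two conditions*
$$\text{(I)}\ \ H(\delta)=C,\ B(\delta)=0;\qquad\qquad\text{(II)}\ \ H(\delta)=0,\ B(\delta)=C.$$
*There are $\delta\in L_{\rm end}$, a symmetric matrix $C$ satisfying that condition, and vectors $y\in Y$ and $w\in W$ of order zero, such that*
$$Cv=0\qquad\text{and}\qquad\operatorname{ord}(y^\top Cw)=0.$$

*Proof.* Let $\iota$ be a real linear right inverse of $p\mapsto(A(p),B(p))$. Put $\delta=\iota(C,0)$ in case (I) and $\delta=\iota(\lambda C,C)$ in case (II). If $C$ is integral, so is $\delta$.

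The symmetric matrices $C$ with $Cv=0$ and $\delta\in F_n$ form a subspace of codimension at most $m+d$. By (F4), so does the reduction of this subspace modulo $\varepsilon$.

Choose $r$-dimensional subspaces $\bar Y$ and $\bar W$ of the reductions of $Y$ and $W$, and let $i=\dim(\bar Y\cap\bar W)$. The symmetric forms that vanish on $\bar Y\times\bar W$ have codimension
$$r^2-i(i-1)/2\ \ge\ r(r+1)/2.$$
By (4), some admissible integral $C$ has a reduction that does not vanish there. ∎

## Appendix C. Error Propagation

We first show that, on every level, nearly all directions of $v$ are known to the same order, and that $\lambda$ is known to at most about twice that order.

**Lemma 4 (Even Progress).** *For every level $L$,*
$$\nu_{d-r+1}(L)\le\nu(L)+1\qquad\text{and}\qquad\operatorname{ord}_LX_v\le2\nu(L)+2.$$

*Proof.* We may assume that $\nu=\nu(L)$ is finite. In the notation of Appendix A.2, let
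$$W=\{w:\Phi(0,w)\in\operatorname{span}(g_1,\dots,g_{r+1})\}.$$
This space has dimension at least $r$. By (2), for each integral $w\in W$ there is $\xi\in L$ with $D_\xi\lambda=0$ and $D_\xi v=\varepsilon^\nu w$.

By (M2) there is an $r$-dimensional space $Y$ on which $\operatorname{ord}_LX_y\ge\nu_{d-r+1}(L)+\operatorname{ord}y$. Apply Lemma 3(I) to $Y$ and $W$, and let $\xi$ correspond to the resulting $w$. Since $Cv=0$,
$$(D_\xi X_y)(\delta)=\varepsilon^\nu y^\top Cw.$$
The right side has order $\nu$. By Lemma 2, the left side has order at least $\nu_{d-r+1}(L)-1$. This proves the first claim.

Next apply Lemma 3(I) to $W$ and $W$. It gives $w,w'$, with corresponding fields $\xi,\xi'$, and
$$(D_\xi D_{\xi'}X_v)(\delta)=2\varepsilon^{2\nu}w^\top Cw'.$$
The right side has order $2\nu$. The left side has order at least $\operatorname{ord}_LX_v-2$. ∎

**Lemma 5 (Small Players).** *If players $s,\dots,t$ have at most $3r$ variables in total, then $\nu(L_{t,\infty})\le\nu(L_{s,0})+1$.*

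*Proof.* Write $L=L_{s,0}$ and $L'=L_{t,\infty}$. By (F4), $L$ is generated by $L'$ and at most $3r\le d-2r$ further vectors.

Lemma 4 and (M1) give a space of dimension $d-r+1$ on which $\operatorname{ord}_LX_y\le\nu(L)+1+\operatorname{ord}y$. Require $X_y$ to vanish on the further generators. This leaves dimension at least $r+1$, and there $\operatorname{ord}_{L'}X_y=\operatorname{ord}_LX_y$. Apply (M1) again. ∎

To treat a large player $t$, put $\Omega_t:L_{t,0}\to\mathcal R^{m_t}$ in Smith normal form. This gives a basis $(f_i)$ of $L_{t,0}$ with
$$\Omega_tf_i=\varepsilon^{\sigma_i}e_i.$$
At most $m_t$ of the exponents $\sigma_i$ are finite, and the corresponding $e_i$ are part of a basis of $\mathcal R^{m_t}$. For finite $\sigma$, the level $L_{t,\sigma}$ has basis $\varepsilon^{\max(\sigma-\sigma_i,0)}f_i$.

**Lemma 6 (No Large Jumps).** *Let $\sigma<\sigma'\le\infty$, and suppose at most $r$ of the $\sigma_i$ lie strictly between them. Then*
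$$\nu(L_{t,\sigma'})\le9\,\nu(L_{t,\sigma})+14.$$

*Proof.* Write $L=L_{t,\sigma}$, $L'=L_{t,\sigma'}$, $F=F_{t-1}$ and $S=\varepsilon^{-2\sigma}S_t$. We may assume that $a=\nu(L)+1$ is finite. Put $j=4a+3$, and suppose for a contradiction that
$$\nu(L')\ \ge\ 9a+6\ =\ 2j+a.$$
If $\sigma'$ is finite, then $\varepsilon^{\sigma'-\sigma}L\subseteq L'$, so $\nu(L')\le\nu(L)+\sigma'-\sigma$. In all cases, therefore, $\sigma'-\sigma\ge2j$.

*Approach.* We represent the covectors $X_y$ approximately in the form $S\xi$. Brackets of such covectors are again approximately of this form, so they nearly vanish on $L_{\rm end}$. We then exhibit a double bracket that does not.

**1. Pairs and brackets.** A *pair* $(\xi,Z)$ consists of a vector $\xi\in F$ and a covector $Z$. Its *accuracy* is the order of $Z-S\xi$ on $L_{t,0}$.

The *bracket* of $(\xi,Z)$ and $(\eta,Z')$ is the pair $(\chi,\ D_\xi Z'-D_\eta Z)$, with $\chi$ from Lemma 1(3). On $F$, its error is $D_\xi(Z'-S\eta)-D_\eta(Z-S\xi)$. Suppose the two pairs have accuracies $E$ and $E'$. Rescale $\xi$ and $\eta$ to have order zero and apply Lemma 2 on $L_{t,0}$. This shows that the bracket has accuracy at least
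$$\min\{\operatorname{ord}\xi+E',\ \operatorname{ord}\eta+E\}-1.\tag{5}$$

**2. Pairs that move $v$ and fix $\lambda$.** Call an index $i$ *low* if $\sigma_i\le\sigma$, *high* if $\sigma_i\ge\sigma'$, and *middle* otherwise. For low $i$, put $\tilde f_i=\varepsilon^{\sigma-\sigma_i}f_i$. The Gram matrix
$$G_{ii'}=\tilde f_i^\top S\tilde f_{i'}=e_i^\top Q_t^{-1}e_{i'}$$
is integral. By (F2) and (F3), it satisfies $\operatorname{ord}(b^\top Gb)=2\operatorname{ord}b$ for every $b$. Its reduction modulo $\varepsilon$ therefore has no kernel, so $G$ is invertible over $\mathcal R$.

For $y\in\mathbb K^d$, let $\xi_y=\sum_{i\text{ low}}b_i\tilde f_i$ be the unique such combination for which $S\xi_y$ and $X_y$ agree on the low vectors. It is $\mathbb K$-linear in $y$, and
$$\operatorname{ord}b=\min_{i\text{ low}}\operatorname{ord}X_y(\tilde f_i)\ge\operatorname{ord}y.$$

Let $Y$ be the intersection of three subspaces:

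- one of codimension $r-1$ on which $\operatorname{ord}_LX_y\le a+\operatorname{ord}y$, given by Lemma 4 and (M1);
- one of codimension $r$ on which $\operatorname{ord}_{L'}X_y\ge2j+a+\operatorname{ord}y$, given by (M2);
- the subspace on which $D_{\xi_y}\lambda=0$ and $X_y(f_i)=f_i^\top S\xi_y=0$ for all middle $i$, which has codimension at most $2r+1$.

Then $\dim Y\ge d-4r\ge r$.

Take $y\in Y$ of order zero, so that $\xi_y$ is integral. The error $X_y-S\xi_y$ vanishes on the low and middle vectors. A high vector $f_i$ lies in $L'$, so $\operatorname{ord}X_y(f_i)\ge2j+a$. It also satisfies $\operatorname{ord}(f_i^\top S\xi_y)\ge\sigma'-\sigma\ge2j$. Thus the pair $P_y=(\xi_y,X_y)$ has accuracy at least $2j$.

Moreover, $\operatorname{ord}_LX_y\le a$, and among the generators of $L$ only a low one can attain this. Hence $\operatorname{ord}b\le a$, and $X_y(\xi_y)=b^\top Gb$ has order at most $2a$. Define the linear map $Jy=D_{\xi_y}v$. By (2) and $D_{\xi_y}\lambda=0$,
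$$\operatorname{ord}Jy=\operatorname{ord}X(\xi_y)\le2a.\tag{6}$$
In particular, $J$ is injective on $Y$.

**3. A pair that moves $\lambda$.** On $F$ define
$$g(\xi,\eta)=\xi^\top S\eta+\varepsilon^{2j}\xi^\top\eta,\qquad\rho(\xi)=\min\{\operatorname{ord}\Omega_t\xi-\sigma,\ \operatorname{ord}\xi+j\}.$$
We have $\operatorname{ord}g(\xi,\eta)\ge\rho(\xi)+\rho(\eta)$. Applying (F2) to the stacked vector $(\varepsilon^{-\sigma}\Omega_t\xi,\ \varepsilon^j\xi)$ gives $\operatorname{ord}g(\xi,\xi)=2\rho(\xi)$. Thus $g$ is nondegenerate, and there is $\zeta_0\in F$ with $g(\zeta_0,\cdot)=X_v$ on $F$.

By Lemma 4, some $\xi\in L$ has $\operatorname{ord}X_v(\xi)\le2a$. Since $\rho(\xi)\ge0$, it follows that $\rho(\zeta_0)\le2a$. By (3),
$$\operatorname{ord}D_{\zeta_0}\lambda=\operatorname{ord}g(\zeta_0,\zeta_0)=2\rho(\zeta_0).$$
Put $\kappa=1/D_{\zeta_0}\lambda$ and $\zeta=\kappa\zeta_0$. Then
$$D_\zeta\lambda=1,\qquad\operatorname{ord}\zeta\ge(\rho(\zeta_0)-j)-2\rho(\zeta_0)\ge-j-2a.$$
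The pair $P_*=(\zeta,\kappa X_v)$ has error $\varepsilon^{2j}\zeta$ on $F$. Its accuracy is therefore at least $j-2a$.

**4. The double bracket.** Apply Lemma 3(II) to $Y$ and $JY$, and use (6). We obtain $x,y\in Y$ of order zero and $\delta\in L_{\rm end}$ with
$$H(\delta)=0,\qquad B(\delta)=C,\qquad Cv=0,\qquad\operatorname{ord}(x^\top CJy)\le2a.\tag{7}$$

Let $(\eta,Z_1)$ be the bracket of $P_x$ and $P_*$. Then $\operatorname{ord}\eta\ge-j-2a-1$, and by (5) its accuracy is at least $j-2a-1$. Let $(\chi,Z_2)$ be the bracket of $P_y$ and $(\eta,Z_1)$. By (5) its accuracy is at least $j-2a-2=2a+1$. Since $\Omega_t\delta=0$, we have $\delta^\top S\chi=0$, and hence
$$\operatorname{ord}Z_2(\delta)\ge2a+1.\tag{8}$$

We now compute $Z_2(\delta)$ directly. Call a covector an *$H$-term* if it is a sum of covectors $w^\top Hw'$ with $w,w'\in\mathbb K^d$. Every $H$-term vanishes at $\delta$. For any $\xi$,
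$$D_\xi(w^\top Hw')=-(D_\xi\lambda)\,w^\top Bw'+(H\text{-term}).$$
Because $D_{\xi_x}\lambda=0$ and $D_\zeta\lambda=1$,
$$Z_1=D_{\xi_x}(\kappa X_v)-D_\zeta X_x=x^\top Bv+(H\text{-term}).$$
Because $D_{\xi_y}\lambda=0$, differentiation along $\xi_y$ maps $H$-terms to $H$-terms. Using $Cv=0$, we get
$$(D_{\xi_y}Z_1)(\delta)=x^\top CJy,\qquad(D_\eta X_y)(\delta)=-(D_\eta\lambda)\,y^\top Cv=0.$$
Thus $Z_2(\delta)=x^\top CJy$, and (7) contradicts (8). ∎

Step 4 is the only place where $B$ is perturbed. It has no counterpart for PCA, where one player of size $d-1$ is exact.

## Appendix D. Proof of the Lower Bound

*Proof of Theorem 1.* Assume (4). We follow $\nu$ along the chain of levels.

**1. The endpoints.** The spanning assumption gives $X(\mathcal R^N)=\mathcal R^d$, so $\nu(\mathcal R^N)=0$.

For $\xi\in L_{\rm end}$, Lemma 1 gives $D_\xi\theta=0$. Hence $D_\xi v=D_\xi(v-\psi\circ\theta)$, which has order at least $q-1$. By (2), every $y$ in the hyperplane $y^\top B(p)v=0$ satisfies
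$$\operatorname{ord}X_y(\xi)\ge q-1+\operatorname{ord}y.$$
By (M2), $\nu(L_{\rm end})\ge\nu_2(L_{\rm end})\ge q-1$.

**2. Large players.** Call player $t$ *large* if $m_t>r$. Sort its finite exponents $\sigma_i$, and cut $[0,\infty]$ at every $(r+1)$th one. This gives at most $m_t/(r+1)+1\le2m_t/r$ intervals, and Lemma 6 applies to each. Large players therefore account for at most $2m/r$ steps.

**3. Small players.** The other players form at most $m/r+1$ consecutive runs. Split each run greedily into groups of total size at most $3r$. Every group except the last in its run has size greater than $2r$. There are thus at most $m/(2r)+m/r+1$ groups, and Lemma 5 applies to each.

**4. Counting.** The chain is crossed in at most $4m/r+1$ steps. By Lemmas 5 and 6, each step multiplies $\nu+2$ by at most $9$. Therefore
$$q+1\ \le\ \nu(L_{\rm end})+2\ \le\ 2\cdot9^{4m/r+1}.$$
So $q$ is finite and $m\ge\frac r4\log_9(q/18)$. ∎
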